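\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem,fullpage,natbib,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\indep}{\perp\mkern-9.5mu\perp}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\sH}{\mathcal{H}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\sP}{\mathcal{P}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\clip}{\operatorname{clip}}
\newcommand{\expit}{\operatorname{expit}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\bf Agnostic Learning Is Necessary and Sufficient for Estimating a Class of Doubly Robust Functionals, with Application to Proximal Causal Inference}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
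\cite{ghassami2022} introduced a class of doubly robust functionals whose two nuisance functions solve integral equations, and estimated them through a minimax problem that has a closed form for kernels. However, it has not been known which other hypothesis classes admit an efficient algorithm, or whether the minimax step can be avoided. In this paper, we first show that every functional in the class can be estimated given agnostic learners for the two hypothesis classes. Then we prove the converse for the proximal counterfactual mean. Any estimator of this one number can be turned into agnostic learners for both classes, and into a solver for the minimax problem, losing a constant factor in accuracy and a polynomial in running time. This holds even if the estimator is only required to work for correctly specified, well-posed problems. As a consequence, under a standard lattice assumption, the effect cannot be estimated in polynomial time when the bridge functions follow logistic-type working models, although the rate $\sqrt{d/n}$ is attainable in principle. Finally, we show that under closedness well-specified regressions can replace agnostic learning, and that accuracy $\varepsilon$ then requires regression precision $\{1+1/(\kappa\varepsilon)\}^{-\Theta(\kappa)}$, where $\kappa$ is the measure of ill-posedness.
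\end{abstract}

\emph{Keywords: Doubly Robust Functionals, Minimax Learning, Proximal Causal Inference, Agnostic Learning, Computational Complexity}

\section{INTRODUCTION}

Consider estimating a parameter $\psi_0$ from independent observations by averaging a moment function that involves two unknown nuisance functions. For the average causal effect without unmeasured confounding, and for other functionals of \cite{robins2008}, these functions are obtained from regressions. Computation is then no obstacle of its own. Under overlap, an efficient algorithm for a correctly specified model of either the outcome regression or the propensity score yields an efficient estimator of the effect.

\cite{ghassami2022} enlarged this class by letting the two nuisance functions have different arguments. The larger class contains the causal effect in the proximal framework \citep{miao2018,cui2024}, as well as instrumental variable and shadow variable functionals. Its nuisance functions solve integral equations. Ghassami et al.\ estimate them through a game in which each hypothesis class acts as the adversary of the other, and they solve the game explicitly for reproducing kernel Hilbert spaces. The statistical theory now covers general classes, including neural networks, but it takes a solution of the game as given. This leaves two questions. For which classes can the effect be estimated by an efficient algorithm? And is the adversary part of the problem, or only of one method for solving it?

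We answer both questions in terms of \emph{agnostic learning}, which means predicting nearly as well as the best member of a class when the labels are arbitrary. It can be far harder than fitting a correctly specified model. We first give a procedure that solves the game, for every functional in the class, by calling agnostic learners for the two hypothesis classes (Section \ref{sec:method}). It needs no convexity, closedness, uniqueness or bound on ill-posedness. We then prove our main result, that for the proximal counterfactual mean the reverse reduction also exists (Section \ref{sec:prox}). Estimating the effect, solving the game, and agnostically learning both classes are therefore one computational problem. The move from regressions to integral equations has two costs: both classes must be tractable instead of either one, and they must be tractable under misspecification even though both are correctly specified.

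In Section \ref{sec:logistic} we apply the reductions to parametric working models and find that logistic bridge functions are already intractable. In Section \ref{sec:closed} we turn to the closedness and ill-posedness conditions used by Ghassami et al., and determine how far they allow agnostic learning to be replaced by well-specified regression. All proofs are in the Supplementary Materials.

\section{RELATED WORK}

Minimax estimators for conditional moment equations were analyzed by \cite{dikkala2020}. \cite{kallus2021} showed that correct specification of both bridge classes is statistically sufficient for estimating the proximal effect, and inequality \eqref{eq:gap} below is essentially theirs. Conditions for asymptotic normality were refined by \cite{bennett2023} and \cite{ghassami2025}, and limits to uniform inference were found by \cite{smucler2025} and \cite{graham2026}. On the algorithmic side, \cite{dikkala2020} and \cite{swamy2022} use oracles or no-regret learners to solve the game, and \cite{li2024} avoid it by modeling a conditional density. These algorithmic results are sufficient conditions. We know of no published converse, and of no published computational lower bound for proximal effects.

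Our tools come from learning theory. Agnostic learning is due to \cite{kearns1994}. The hybrid argument that turns a test into a weak learner is that of \cite{kothari2018}; see also \cite{vadhan2017}. Lemma \ref{lem:fit} is a form of agnostic boosting \citep{kalai2009,feldman2010}. Keeping an infeasible iterate in order to use an approximate oracle follows \cite{kakade2009} and \cite{hazan2018}. Hiding structure at a fine scale of a covariate goes back at least to \cite{robins1997}. \cite{tiegel2023} and \cite{diakonikolas2023} derived the hardness of agnostically learning halfspaces from lattice problems. Theorem \ref{thm:sq} uses the moment-matching method of \cite{diakonikolas2017}, and Theorem \ref{thm:closed} uses Chebyshev polynomials and a chain, as in the complexity theory of linear equations \citep{nemirovsky1992}. The closest results in spirit concern reinforcement learning, which \cite{golowich2024} separated from regression and for which \cite{rohatgi2025} identified a minimal oracle. What is new here is the embedding of an arbitrary learning problem into a correctly specified causal model, the resulting equivalence, and its consequences.

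\section{PROPOSED METHOD}
\label{sec:method}

Let $V_q$ and $V_h$ be subvectors of the observation $V$, let $g_1,\dots,g_4$ be known functions bounded by one, and put
\[
\phi(V;q,h)=q(V_q)h(V_h)g_1(V)+q(V_q)g_2(V)+h(V_h)g_3(V)+g_4(V).
\]
Let $\sH$ and $\Q$ be classes of functions of $V_h$ and $V_q$ with values in $[-1,1]$. The laws of $V_h$ and $V_q$ lie in given families $\M_h$ and $\M_q$, which may consist of one law or of all laws. We write $\ip{a}{b}=\E[ab]$, $\|\cdot\|_p$ for the $L_p$ norm, and $\clip$ for truncation to $[-1,1]$.

\begin{assumption}
\label{as:real}
Some $h_0\in\sH$ and $q_0\in\Q$ satisfy
\[
\E[h_0g_1+g_2\mid V_q]=0,\qquad \E[q_0g_1+g_3\mid V_h]=0.
\]
\end{assumption}

The parameter of interest is $\psi_0=\E[\phi(V;q_0,h_0)]$. By double robustness it equals $\E[\phi(V;q_0,h)]$ and $\E[\phi(V;q,h_0)]$ for all bounded $h$ and $q$. The game of \cite{ghassami2022} asks for a pair at which no perturbation changes the mean of $\phi$ by much, that is, for a small value of
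\[
\Delta(q,h)=\sup_{\dot q\in\Q}\big|\E[\dot q\,(hg_1+g_2)]\big|+\sup_{\dot h\in\sH}\big|\E[\dot h\,(qg_1+g_3)]\big|.
\]
Taking $\dot q=q_0$ shows that
\begin{equation}
\label{eq:gap}
\big|\E[hg_3+g_4]-\psi_0\big|\le\sup_{\dot q\in\Q}\big|\E[\dot q\,(hg_1+g_2)]\big|\le\Delta(q,h).
\end{equation}

Let $\T h=\E[g_1h\mid V_q]$, with adjoint $\T^*q=\E[g_1q\mid V_h]$. We say that the \emph{measure of ill-posedness is at most $\kappa$} if $\|h\|_2\le\kappa\|\T h\|_2$ and $\|q\|_2\le\kappa\|\T^*q\|_2$ on the linear spans of $\sH$ and $\Q$. For finite $\kappa$ the nuisance functions are then unique in their classes.

\subsection{Agnostic Learners and Detectors}

An algorithm has \emph{accuracy} $\varepsilon$ if its error is at most $\varepsilon$ with probability at least $0.9$ under every law considered. Its \emph{cost} bounds its number of operations on real numbers, including those needed to read observations and to evaluate any function it returns. Throughout, $0<\varepsilon<1$.

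In the next two definitions the input is a sample from a pair $(T,R)$. The law of $T$ lies in a given family, the label $R\in[-1,1]$ has an arbitrary conditional law, and $\F$ is a class of functions of $T$ bounded by one. Returned functions are bounded by one and need not belong to $\F$.

\begin{definition}
An agnostic learner for $\F$ returns a function $\hat f$. Its error is $\|R-\hat f\|_1-\inf_{f\in\F}\|R-f\|_1$.
\end{definition}

\begin{definition}
For $0<\alpha\le\varepsilon$, an $(\varepsilon,\alpha)$-detector for $\F$ either returns a function $u(T)$ with $\ip{R}{u}\ge\alpha$, or correctly reports that $\sup_{f\in\F}|\ip{R}{f}|\le\varepsilon$. It may fail with a prescribed probability $\zeta$, at the price of a factor polynomial in $\log(1/\zeta)$ in its cost.
\end{definition}

A detector can be boosted to a fit that comes with a certificate of its quality.

\begin{lemma}
\label{lem:fit}
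Given an $(\varepsilon,\alpha)$-detector of cost $t$, one can compute at cost $\mathrm{poly}(t,1/\alpha,\log(1/\zeta))$ a function $h(T)\in[-1,1]$ such that, with probability at least $1-\zeta$, the variable $\rho=\clip\{(R-h)/\varepsilon\}$ satisfies
\[
\ip{\rho}{R-f}\ge\|R-h\|_1-4\varepsilon\qquad\text{for all }f\in\F.
\]
In particular, this gives an agnostic learner with accuracy $4\varepsilon$. Conversely, an agnostic learner with accuracy $\varepsilon$ and cost $t$ gives a $(3\varepsilon,\varepsilon)$-detector of cost $\mathrm{poly}(t,1/\varepsilon)$.
\end{lemma}

\subsection{Estimation Procedure}

A violated moment condition points toward $h_0$, but in a direction that is not a function of $V_h$. We therefore keep an iterate $x(V)$ that may depend on the whole observation, and treat its distance from functions of $V_h$ as a second kind of violation. Start from $x=0$ and repeat the following steps, with fresh observations for every call.

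\begin{enumerate}
\item Apply Lemma \ref{lem:fit} to $(V_h,x(V))$ and $\sH$, obtaining $h$ and $\rho$. Estimate $\|x-h\|_1$ to within $\varepsilon/2$. If the estimate is at least $11\varepsilon/2$, replace $x$ by $\clip(x-\alpha\rho)$ and begin a new round.
\item Otherwise apply the detector for $\Q$ to $(V_q,(xg_1+g_2)/2)$. If it returns $u$, replace $x$ by $\clip(x-\alpha ug_1)$ and begin a new round.
\item Otherwise stop and return $\hat h=h$.
\end{enumerate}

Exchanging the roles of the nuisance functions gives $\hat q$. Finally, $\hat\psi$ is the average of $\hat hg_3+g_4$ over $O(\varepsilon^{-2})$ new observations.

\subsection{Analysis of the Procedure}

\begin{theorem}
\label{thm:upper}
Suppose that Assumption \ref{as:real} holds and that $\sH$ and $\Q$ have $(\varepsilon,\alpha)$-detectors of cost $t$. Then the procedure can be run at cost $\mathrm{poly}(t,1/\alpha)$ so that, with probability at least $0.9$,
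\[
\Delta(\hat q,\hat h)\le16\varepsilon\qquad\text{and}\qquad|\hat\psi-\psi_0|\le9\varepsilon.
\]
In particular, agnostic learners with accuracy $\varepsilon$ and cost $t$ give an estimator of $\psi_0$ with accuracy $27\varepsilon$ and cost $\mathrm{poly}(t,1/\varepsilon)$.
\end{theorem}

The error is linear in $\varepsilon$, and the possibly much smaller $\alpha$ enters only the cost. This is what makes the equivalence below sharp in the accuracy.

\section{THE CONVERSE UNDER THE PROXIMAL CAUSAL INFERENCE FRAMEWORK}
\label{sec:prox}

Let $A$ be a binary treatment, $Y=Y^{(A)}\in[0,1]$ the outcome, $X$ a covariate, $U$ an unobserved confounder, and $Z$ and $W$ Euclidean proxies. We observe $V=(X,Z,W,A,Y)$, and the target is $\psi_0=\E[Y^{(1)}]$. We assume that $(Y^{(a)},W)\indep(A,Z)\mid(U,X)$ for $a\in\{0,1\}$, that $0<P(A=1\mid U,X)<1$, and that there are bridge functions with
\begin{equation}
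\label{eq:bridge}
\E[Y^{(1)}-h_0\mid U,X]=0,\qquad\E[Aq_0-1\mid U,X]=0.
\end{equation}
Let $\sP$ be the set of such laws in which $X$ is scalar, $h_0=h_0(W)$ lies in $\sH$, $q_0=q_0(Z)$ lies in $4\Q$, and the laws of $W$ and $Z$ lie in $\M_h$ and $\M_q$. The factor $4$ only rescales $q_0$, which acts as an inverse probability.

By conditional independence, $h_0$ and $q_0/4$ satisfy Assumption \ref{as:real} with $V_h=(W,X)$, $V_q=(Z,X)$ and $(g_1,g_2,g_3,g_4)=(-A,AY,1/4,0)$. The corresponding functional is $\psi_0/4$. Since the classes do not involve $X$, the procedure of Section \ref{sec:method} can ignore it.

We ask that the classes allow an intercept and a rescaling, and that each contain one known nonconstant function.

\begin{assumption}
\label{as:class}
$(i)$ Each of $\sH$ and $\Q$ is closed under the maps $f\mapsto a+bf$ with $|a|+|b|\le1$.
$(ii)$ There are $f_*\in\sH$ and $g_*\in\Q$ that have mean zero and a known variance $v>0$ under some laws $\mu_*\in\M_h$ and $\nu_*\in\M_q$, respectively. Evaluating these two functions and sampling these two laws count as elementary operations.
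\end{assumption}

\begin{theorem}
\label{thm:main}
Under Assumption \ref{as:class}, consider the following four tasks.
\begin{enumerate}[label=(\alph*)]
\itemsep0em
\item Estimate $\psi_0$ over $\sP$.
\item Estimate $\psi_0$ over those laws in $\sP$ for which $U$ is binary and the measure of ill-posedness is at most $200$.
\item Over $\sP$, return $\hat q$ and $\hat h$ bounded by one, the error being $\Delta(\hat q,\hat h)$.
\item Agnostically learn $\sH$ over $\M_h$, and also $\Q$ over $\M_q$.
\end{enumerate}
An algorithm for any one of these tasks with accuracy $\varepsilon$ and cost $t$ gives an algorithm for each of the others with accuracy $C\varepsilon/v$ and cost $\mathrm{poly}(t,1/\varepsilon)$. The constant $C$ and the polynomial are universal.
\end{theorem}

No restriction is placed on the form of the estimator. Hence, whenever any efficient estimator of the effect exists, one based on the minimax problem exists too. Moreover, the best accuracy attainable in polynomial time equals, up to a constant, that of agnostic learning for the harder of the two classes.

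The proof uses the label of an arbitrary learning problem as the unobserved confounder. One cannot simply compare an informative label with a pure noise label, because under the latter a bridge function fails to exist and the estimator may behave arbitrarily. We instead build two causal models with opposite effects that generate the same data when the label is noise.

\begin{lemma}
\label{lem:embed}
Under Assumption \ref{as:class}, let $0<\delta\le1/8$ and $\beta\in\{-1,1\}$, and let $(\F,\M)$ be $(\sH,\M_h)$ or $(\Q,\M_q)$. There is a randomized map from pairs $(T,S)$ to observations $V$, using $O(1)$ elementary operations, with the following properties. Suppose that the law of $T$ is in $\M$, that $S\in\{-1,1\}$, and that $s(T)=\E[S\mid T]$ has mean zero and satisfies $|s|\le1/2$.
\begin{enumerate}[label=(\roman*)]
\itemsep0em
\item If $s=0$, the law of $V$ does not depend on $\beta$.
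\item If $|\ip{s}{f}|\ge8\delta$ for some $f\in\F$, the law of $V$ is in $\sP$ with $U=S$, and $\beta(\psi_0-1/2)\ge v\delta/16$.
\end{enumerate}
\end{lemma}

The bridge functions of these laws need not be unique. The next lemma shows that an estimator cannot exploit a promise of well-posedness to avoid them.

\begin{lemma}
\label{lem:hint}
An estimator with accuracy $\varepsilon$ for task (b) also has accuracy $\varepsilon$ at every law in Lemma \ref{lem:embed}(ii).
\end{lemma}

\section{LOGISTIC BRIDGE FUNCTIONS}
\label{sec:logistic}

\subsection{Hardness from Lattice Problems}

Let $\sP_d$ be the proximal model in which $W\sim N(0,I_d)$, $Z\in\{-1,1\}$, and
\[
h_0(w)=\expit(\theta_0+\theta^\top w),\quad\|\theta\|\le6\sqrt d,\qquad q_0(z)=1+\exp(t_0+t_1z)\le4.
\]
Without unmeasured confounding, such an outcome model is fitted by logistic regression.

In the \emph{continuous learning with errors} problem $\mathrm{CLWE}_k$, one observes independent pairs $(G,\Theta)$ with $G\sim N(0,I_k)$. Under the null, $\Theta$ is uniform on $[0,2\pi)$ and independent of $G$. Under the alternative,
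\[
\Theta=\sqrt{8\pi k}\,u^\top G+e\pmod{2\pi},
\]
where $u$ is a fixed hidden unit vector, drawn uniformly, and $e\sim N(0,\pi/2)$. This is the problem of \cite{bruna2021} with their parameters $\gamma=2\sqrt k$ and $\beta=1/2$. They proved that a polynomial-time test with non-negligible advantage gives a polynomial-time quantum algorithm for approximating the worst-case lattice problems GapSVP and SIVP within polynomial factors. That no such algorithm exists is a standard assumption in cryptography.

\begin{theorem}
\label{thm:lattice}
In the model $\sP_d$:
\begin{enumerate}[label=(\roman*)]
\itemsep0em
\item Some estimator based on $n$ observations has expected absolute error $O(\sqrt{d/n})$.
\item Accuracy $\varepsilon$ is attainable at cost $(2d)^{O(1/\varepsilon^2)}$.
\item There is a universal $c>0$ such that, for every $k\le d$, an estimator with accuracy $c/\sqrt k$ and cost $t$ gives a test for $\mathrm{CLWE}_k$ with advantage $0.4$ and cost $O(td)$. This holds even if the estimator is valid only for laws whose measure of ill-posedness is at most $200$.
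\end{enumerate}
\end{theorem}

Under the lattice assumption, no estimator therefore has cost $\mathrm{poly}(d,1/\varepsilon)$. Under the stronger hypothesis that $\mathrm{CLWE}_k$ requires time $2^{\Omega(k)}$, parts (ii) and (iii) nearly match: for $d\asymp\varepsilon^{-2}$, the logarithm of the optimal cost is $\varepsilon^{-2}$ up to a factor of order $\log(1/\varepsilon)$. Under the same hypothesis, with $d=\lceil\log^2n\rceil$, the error $O(n^{-1/2}\log n)$ is attainable, while no estimator running in time polynomial in $n$ has accuracy $o(1/\log n)$.

\subsection{Binary Proxies and Shared Covariates}

In many applications the proxies are low-dimensional and the covariates are not. A computational barrier is present there as well, within a parametric family of well-posed laws. We prove this for \emph{statistical query} algorithms \citep{kearns1998}, which adaptively choose functions of $V$ with values in $[-1,1]$ and receive their means up to an arbitrary error of at most $\tau$.

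\begin{theorem}
\label{thm:sq}
For every integer $k\ge1$ there is $\varepsilon_k>0$ such that the following holds for all $d$. There is a family of proximal laws, indexed by a unit vector $\theta\in\mathbb R^d$ and a sign $\beta$, in which $X\sim N(0,I_d)$, the variables $U,Z,W$ take values in $\{-1,1\}$, and \eqref{eq:bridge} holds with
\[
h_0(w,x)=\psi_0+\tfrac14w\tanh(\theta^\top x),\qquad q_0(z)=2+\beta z.
\]
The operator $\T$ is invertible between the full $L_2$ spaces, with $\|\T^{-1}\|\le13$. Every statistical query algorithm with $M$ queries and accuracy $\varepsilon_k$ on this family satisfies $M/\tau^2\ge c\{d/(2k)\}^{k/2}$, for a universal $c>0$.
\end{theorem}

Since $k$ is arbitrary, $M$ and $1/\tau$ cannot both be polynomial in $d$ and $1/\varepsilon$.

\section{THE ROLE OF CLOSEDNESS AND ILL-POSEDNESS}
\label{sec:closed}

The convergence analysis of \cite{ghassami2022} uses one further condition on the operator. When $\sH$ and $\Q$ are unit balls of normed spaces, it takes the following form.

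\begin{assumption}[Closedness]
\label{as:closed}
$\T\sH\subseteq L\Q$ and $\T^*\Q\subseteq L\sH$ for a known $L\ge1$.
\end{assumption}

Under closedness, $\T$ and $\T^*$ can be applied by correctly specified regressions, so one may hope to dispense with agnostic learning. We study this through an oracle.

\begin{definition}
A regression oracle of precision $\tau$ for $\sH$ takes a function $\ell(V)\in[-1,1]$ and returns a member of $\sH$. If $\E[\ell\mid V_h]\in\sH$, the answer is within $\tau$ of $\E[\ell\mid V_h]$ in $L_2$. The oracle for $\Q$ is defined in the same way.
\end{definition}

\begin{theorem}
\label{thm:closed}
For $1\le\kappa\le\infty$, let
\[
D=\kappa\log\Big(1+\frac1{\kappa\varepsilon}\Big),
\]
with $D=1/\varepsilon$ if $\kappa=\infty$. Consider all classes and laws that satisfy Assumptions \ref{as:real} and \ref{as:closed} and have measure of ill-posedness at most $\kappa$. Algorithms may draw observations, but have access to the classes only through regression oracles.
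\begin{enumerate}[label=(\roman*)]
\itemsep0em
\item There is a universal $C$ such that, for every functional in the class, accuracy $\varepsilon$ is attainable with $O(D)$ oracle calls of precision $\tau=(2L)^{-CD}$ and $O(\tau^{-2})$ observations.
\item Let $L\ge3$, $\kappa\ge4$ and $D\ge32$. If $\tau\ge2^{3-D/16}$, there is a functional in the class for which accuracy $\varepsilon$ is not attainable with any fixed numbers of calls and observations. This remains true for convex classes of dimension at most $D/8$.
\end{enumerate}
\end{theorem}

For fixed $L$, the required precision is thus $e^{-\Theta(D)}$. It is polynomial in $\varepsilon$ when $\kappa$ is bounded, and it is $e^{-\Theta(1/\varepsilon)}$ when $\kappa$ is unrestricted. Closedness and bounded ill-posedness together remove the need for agnostic learning. By Theorems \ref{thm:main} and \ref{thm:closed}(ii), neither does so alone.

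\section{CONCLUSION}

We have shown that estimating a proximal causal effect is computationally equivalent to agnostically learning both bridge classes. The adversary in minimax learning therefore belongs to the problem itself. Balls in spaces with bounded kernels are tractable because agnostic learning over them is a convex program, whereas some of the simplest nonlinear parametric models are not tractable under the lattice assumption.

The results have three limits. They concern the worst case over laws, so a model for the relation between the proxies can make a problem easier. The reductions preserve the sample size only up to a polynomial. Finally, the converse for arbitrary classes covers bridge functions of the proxies alone. For classes that depend on shared covariates we have the sufficient condition of Theorem \ref{thm:upper} and the lower bound of Theorem \ref{thm:sq}, and an exact characterization remains open.

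\newpage
\begin{center}{\LARGE\bf Supplementary Materials}\end{center}
\appendix

\section{PROOFS}

We use the following amplification twice. Suppose that, whenever $\sup_{\F}|\ip{R}{f}|>\varepsilon$, a randomized routine returns with probability at least $\alpha$ a function $u$ bounded by one with $|\ip{R}{u}|\ge2\alpha$. Run it $O(\alpha^{-1}\log(1/\zeta))$ times and estimate each $\ip{R}{u}$ to within $\alpha/2$ on fresh data. If some estimate is at least $3\alpha/2$ in absolute value, return that $u$ with the corresponding sign. Otherwise report that the supremum is at most $\varepsilon$. By Hoeffding's inequality, this is an $(\varepsilon,\alpha)$-detector of polynomial cost.

\begin{proof}[Proof of Lemma \ref{lem:fit}]
Let $\ell$ be the Huber function with $\ell(0)=0$ and $\ell'(y)=\clip(y/\varepsilon)$. Start from $h=0$, so that $\E[\ell(R-h)]\le1$. At each step put $\rho=\ell'(R-h)$, call the detector on $(T,\rho)$, and estimate $\ip{\rho}{-h}$ to within $\varepsilon/2$. If the detector returns a function, call it $u$. If it does not, and the estimate is at least $3\varepsilon/2$, put $u=-h$. In the remaining case, stop.

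Work on the event that all calls and estimates are correct. If we did not stop, then $\ip{\rho}{u}\ge\alpha$, and we replace $h$ by $h'=\clip(h+\varepsilon\alpha u)$. Clipping does not increase the distance to $R\in[-1,1]$, and $\ell'$ is $1/\varepsilon$-Lipschitz. Hence
\[
\E[\ell(R-h')]\le\E[\ell(R-h)]-\varepsilon\alpha\ip{\rho}{u}+\tfrac12\varepsilon\alpha^2\le\E[\ell(R-h)]-\tfrac12\varepsilon\alpha^2.
\]
There are therefore at most $2/(\varepsilon\alpha^2)$ updates, and a union bound controls the probability of the event. At the end, $\ip{\rho}{f}\le\varepsilon$ for all $f\in\F$, and $\ip{\rho}{h}\ge-2\varepsilon$. Since $y\ell'(y)\ge|y|-\varepsilon$,
\[
\ip{\rho}{R-f}=\ip{\rho}{R-h}+\ip{\rho}{h}-\ip{\rho}{f}\ge\|R-h\|_1-4\varepsilon.
\]
The left side is at most $\|R-f\|_1$, which gives the agnostic guarantee.

For the converse, draw $S\in\{-1,1\}$ with conditional mean $R$. Then $\|S-f\|_1=1-\ip{R}{f}$ for every $f$ bounded by one. Run the learner with all labels $S$ or with all labels $-S$, according to a fair coin. If $\sup_\F|\ip{R}{f}|>3\varepsilon$, the output satisfies $|\ip{R}{\hat f}|\ge2\varepsilon$ with probability at least $0.45$. This exceeds $\varepsilon$, because the premise forces $\varepsilon<1/3$. Amplification completes the proof.
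\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Work again on the event that all calls and estimates are correct. If Step 1 makes an update, then $\|x-h\|_1\ge5\varepsilon$, and Lemma \ref{lem:fit} with $f=h_0$ gives
\[
\ip{\rho}{x-h_0}\ge\varepsilon\ge\alpha.
\]
If Step 2 makes an update, Assumption \ref{as:real} gives
\[
\ip{ug_1}{x-h_0}=\E[u\,(xg_1+g_2)]\ge2\alpha.
\]
In both cases the direction $e$ of the update satisfies $|e|\le1$ and $\ip{e}{x-h_0}\ge\alpha$. Since $|h_0|\le1$,
\[
\|\clip(x-\alpha e)-h_0\|_2^2\le\|x-\alpha e-h_0\|_2^2\le\|x-h_0\|_2^2-\alpha^2.
\]
Initially $\|x-h_0\|_2\le1$, so there are at most $\alpha^{-2}$ updates.

At termination, $\|x-\hat h\|_1\le6\varepsilon$ and $\sup_\Q|\E[\dot q(xg_1+g_2)]|\le2\varepsilon$. Therefore
\[
\sup_{\dot q\in\Q}|\E[\dot q(\hat hg_1+g_2)]|\le8\varepsilon.
\]
The same argument applies to $\hat q$, so $\Delta(\hat q,\hat h)\le16\varepsilon$. Inequality \eqref{eq:gap} and a sampling error of at most $\varepsilon$ give $|\hat\psi-\psi_0|\le9\varepsilon$.

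There are $O(\varepsilon^{-1}\alpha^{-4})$ calls, each on observations independent of the past, so a union bound applies. Each call changes only the labels, so the covariate law stays in $\M_h$ or $\M_q$. Store all intermediate functions in one program with shared subexpressions. Each update adds at most one detector output and $O(1)$ operations, so evaluation has polynomial cost. The last claim follows from Lemma \ref{lem:fit}.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:embed}]
Put $U=S$. Then $U$ is uniform, and given $U=u$ the variable $T$ has density $1+us$ with respect to its marginal law. In particular,
\begin{equation}
\label{eq:cond}
\E[f(T)\mid U=u]=\E[f]+u\ip{s}{f}.
\end{equation}
In both maps, $X$ is uniform on $[0,1)$ and $Y^{(0)}$ is a fair coin, both independent of everything else. The variable $Y^{(1)}$ is binary, and the blocks $(W,Y^{(1)})$ and $(Z,A)$ are generated independently given $U$.

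\medskip\noindent\emph{The map for $\sH$.} Put $W=T$ and $c=\beta v\delta/6$. Draw $Z\sim\nu_*$ independently of $U$, and draw $A$ and $Y^{(1)}$ with
\[
P(A=1\mid Z,U)=\frac12+\frac U6\Big\{g_*(Z)-\frac{\beta v}2\Big\},\qquad P(Y^{(1)}=1\mid W,U)=\frac12+c+\delta U.
\]
Both probabilities lie in $[1/4,3/4]$. Averaging over $U$ gives $P(A=1\mid Z)=1/2$ and
\[
\E[A(Y-1/2)\mid Z]=\frac c2+\frac\delta6\Big\{g_*(Z)-\frac{\beta v}2\Big\}=\frac\delta6g_*(Z).
\]
So the law of $(Z,A,Y)$ is free of $\beta$. If $s=0$, then $W$ is independent of these variables, which proves (i).

For (ii), $q_0=2+\beta g_*$ lies in $4\Q$ and satisfies $\E[Aq_0\mid U]=1+U(\beta v-\beta v)/6=1$. By \eqref{eq:cond}, a function $h_0$ is an outcome bridge as soon as
\begin{equation}
\label{eq:two}
\E[h_0]=\tfrac12+c,\qquad\ip{s}{h_0}=\delta.
\end{equation}
Take $h_0=1/2+c+b(f-\E f)$ with $b=\delta/\ip{s}{f}$. Since $|b|\le1/8$, Assumption \ref{as:class}(i) gives $h_0\in\sH$. Finally, $\psi_0=1/2+\beta v\delta/6$.

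\medskip\noindent\emph{The map for $\Q$.} Put $Z=T$ and let $P(A=1\mid Z,U)=(1+\delta U)/2$. Given $U$, draw $W$ with density $1+Uf_*/2$ with respect to $\mu_*$. To do so, draw $W'$ and $W''$ from $\mu_*$, keep $W'$ with probability $1/2+U\{f_*(W')-f_*(W'')\}/4$, and keep $W''$ otherwise. Then let
\[
P(Y^{(1)}=1\mid W,U)=\frac12-\frac{\beta v(1-\delta^2)}{16}\cdot\frac{U}{\{1+Uf_*(W)/2\}(1+\delta U)},
\]
which lies in $[1/4,3/4]$. The probability $P(U=u\mid W,A=1)$ is proportional to $\{1+uf_*(W)/2\}(1+\delta u)$. Hence $\E[Y\mid W,A=1]=1/2$, and the law of $(W,A,Y)$ is free of $\beta$. If $s=0$, then $Z$ is independent of these variables, which proves (i).

For (ii), note that $\E[Y^{(1)}\mid U]=1/2+\beta v(\delta-U)/16$ and $\E[f_*(W)\mid U]=Uv/2$. So
\[
h_0=\frac12+\frac{\beta v\delta}{16}-\frac\beta8f_*\in\sH
\]
is an outcome bridge, and $\psi_0=1/2+\beta v\delta/16$. With $b=\delta/\ip{s}{f}$, put
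\[
q_0=\frac{2}{1-\delta^2}\{1-b(f-\E f)\}\in4\Q.
\]
By \eqref{eq:cond}, $\E[Aq_0\mid U]=(1+\delta U)(1-\delta U)/(1-\delta^2)=1$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:hint}]
Fix a law $P$ from Lemma \ref{lem:embed}(ii), with $W\sim\mu$ and $Z\sim\nu$. We perturb it in a way that depends on $X$, preserves both bridge functions and averages to zero. Write $\mathsf e_y$ for the point mass at $y$, and put $\pi=(\mathsf e_0+\mathsf e_1)/2$ and $\eta=1/16$. Given $U$, the blocks $(W,Y^{(1)})$ and $(Z,A)$ have densities at least $1/4$ with respect to $\mu\otimes\pi$ and $\nu\otimes\pi$. For points $w'$ and $z'$, add to their conditional laws the signed measures
\begin{align*}
&\eta\Big[(\mathsf e_{w'}-\mu)\otimes\pi+\{h_0(w')-\mu h_0\}\,\mu\otimes(\mathsf e_1-\mathsf e_0)\Big],\\
&\eta\Big[(\mathsf e_{z'}-\nu)\otimes\pi-\frac{q_0(z')-\nu q_0}{2\nu q_0}\,\nu\otimes(\mathsf e_1-\mathsf e_0)\Big],
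\end{align*}
where $\mu h_0$ and $\nu q_0$ denote means. The coefficients of the second terms are at most one in absolute value. Each density thus falls by at most $3\eta<1/4$, and the results are probability laws that satisfy positivity. The first signed measure integrates $y-h_0(w)$ to zero, and the second integrates $aq_0(z)-1$ to zero. Both average to zero when $w'\sim\mu$ and $z'\sim\nu$.

Let $\Phi$ map the uniform law on $[0,1)$ to $\mu\otimes\nu$. For $r\in[0,1)^N$, indexed from $0$, put
\[
(w_x,z_x)=\Phi\big((Nx+r_{\lfloor Nx\rfloor})\bmod1\big).
\]
Let $P_r$ be the law in which $U$ and $X$ remain independent and uniform, and the blocks are conditionally independent and perturbed with $(w',z')=(w_X,z_X)$. For every $r$ we have $(w_X,z_X)\sim\mu\otimes\nu$. So $P_r\in\sP$, with the same marginals, bridge functions and $\psi_0$ as $P$.

\medskip\noindent\emph{Each $P_r$ is well-posed.} For $f\in L_2(\mu)$, conditional independence and \eqref{eq:bridge} give
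\[
\E[q_0(Z)f(w_X)\,Af(W)]=\E[f(w_X)f(W)]=(\mu f)^2+\eta\operatorname{var}_\mu(f)\ge\eta\|f\|_2^2.
\]
The factor $q_0(Z)f(w_X)$ is a function of $(Z,X)$ with norm at most $4\|f\|_2$. Hence $\|f\|_2\le64\|\T f\|_2$.

For $f\in L_2(\nu)$, write $f=\lambda q_0+f_1$ with $\nu f_1=0$. Then
\[
\E[Af(Z)\mid X]=\lambda+\E_P[Af_1(Z)]+f_1(z_X)/32.
\]
The norm of this variable is at most $B=\|\T^*f\|_2$, and its last term has mean zero. It follows that $\|f_1\|_2\le32B$ and $|\lambda|\le B+\|f_1\|_2\le33B$. Thus $\|f\|_2\le164B$, and $P_r$ is covered by task (b).

\medskip\noindent\emph{The mixture is close to $P$.} Draw $r$ uniformly. Given that $X_1,\dots,X_n$ fall in distinct intervals $[j/N,(j+1)/N)$, the pairs $(w_{X_i},z_{X_i})$ are independent draws from $\mu\otimes\nu$, independent of the $X_i$, and the perturbations average out. The mixture of the laws $P_r^n$ is therefore within $n^2/N$ of $P^n$ in total variation. So the estimator succeeds under $P$ with probability at least $0.9-n^2/N$. Now let $N\to\infty$.
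\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Lemma \ref{lem:fit} and Theorem \ref{thm:upper} pass from (d) to (c) and to (a). A solution of (a) is a solution of (b). From (c), inequality \eqref{eq:gap} and a sample average give an estimator with error $O(\varepsilon)$ and success probability at least $0.85$, and the median of three repetitions solves (a). It remains to pass from (b) to (d). By Lemma \ref{lem:fit}, it suffices to build a detector for each class.

Let the estimator use $n\le t$ observations, and let $\F$ be either class. Put $\delta=17\varepsilon/v$, and assume $64\delta<1$, since otherwise there is nothing to prove. Suppose that $\sup_\F|\ip{R}{f}|>64\delta$. If $|\E R|\ge32\delta$, the constant function already has a large correlation with $R$, so assume $|\E R|<32\delta$.

From two independent pairs $(T,R)$ and $(T',R')$, draw $S\in\{-1,1\}$ with mean $(R-R')/4$. Then $s=(\E[R\mid T]-\E R)/4$ has mean zero and $|s|\le1/2$. For every bounded $f$,
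\begin{equation}
\label{eq:center}
4\ip{s}{f}=\ip{R}{f}-\E[R]\,\E[f].
\end{equation}
In particular, $|\ip{s}{f}|\ge8\delta$ for some $f\in\F$.

Define a test on $n$ pairs $(T_i,S_i)$ as follows. Draw $\beta$ uniformly, apply the map of Lemma \ref{lem:embed} to each pair, run the estimator, and output $1$ if the sign of $\hat\psi-1/2$ equals $\beta$, with ties counted as positive. Otherwise output $0$. Let $p_i$ be the mean output when the first $i$ labels are kept and the others are replaced by fair signs. Lemma \ref{lem:embed}(i) gives $p_0=1/2$. Since $\varepsilon<v\delta/16$, Lemmas \ref{lem:embed}(ii) and \ref{lem:hint} give $p_n\ge0.9$.

Choose $i$ uniformly from $\{1,\dots,n\}$. Draw and fix the other $n-1$ pairs, with true labels before position $i$ and fair signs after it, and fix all the randomness of the test. Let $\Gamma(T_i,S_i)$ be the output as a function of the $i$-th pair, and put $u=\{\Gamma(\cdot,1)-\Gamma(\cdot,-1)\}/2$. We have
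\[
\Gamma(T,S)=\tfrac12\{\Gamma(T,1)+\Gamma(T,-1)\}+Su(T).
\]
So, given $i$, the mean of $\ip{s}{u}$ over the fixed quantities is $p_i-p_{i-1}$. Its overall mean is therefore at least $0.4/n$. Since $\ip{s}{u}\le1$, we have $\ip{s}{u}\ge0.2/n$ with probability at least $0.2/n$. On this event, \eqref{eq:center} shows that $|\ip{R}{u}|$ or $|\E R|$ is at least $0.4/n$.

The routine that returns $u$ or the constant $1$ according to a fair coin thus meets the hypothesis of the amplification with $\alpha=\min\{\delta,0.1/n\}$, whatever the value of $\E R$. Evaluating $u$ takes two runs of the test. We obtain a $(64\delta,\alpha)$-detector of cost $\mathrm{poly}(t,1/\varepsilon)$, and hence an agnostic learner with accuracy $256\delta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lattice}]
(i) Let $\phi=Aq(Y-h)+h$ and $\tilde\psi=\inf_h\sup_q\hat\E[\phi(V;q,h)]$, where $\hat\E$ is the sample average and $h,q$ range over the working models. Then
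\[
\inf_h\hat\E[\phi(V;q_0,h)]\le\tilde\psi\le\sup_q\hat\E[\phi(V;q,h_0)].
\]
Every average in the two bounds has mean $\psi_0$. Both index classes are bounded VC-subgraph classes of dimension $O(d)$, so the standard maximal inequality gives the claim.

(ii) Under $N(0,I_d)$, halfspaces can be agnostically learned to accuracy $\varepsilon$ at cost $(2d)^{O(1/\varepsilon^2)}$ \citep{kalai2008,diakonikolas2010}. A logistic function is a mixture of indicators of halfspaces, so a detector for halfspaces and constants is a detector for the logistic class. The class of functions of a binary $Z$ has a trivial detector. Apply Theorem \ref{thm:upper}.

(iii) Put $\omega=\sqrt{8\pi k}$, so that $5\le\omega\le6\sqrt d$. Given $(G,\Theta)$, pad $G$ with independent normal coordinates to obtain $T\sim N(0,I_d)$, and draw $S$ with mean $\sin(\Theta)/2$. Under the null, $s=0$. Under the alternative, $s=\frac12e^{-\pi/4}\sin(\omega G_u)$ with $G_u=u^\top G$, and this has mean zero.

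The Fourier sine transform of $1/\sinh$ gives
\[
\expit(\omega y)-\frac12=\frac1\omega\int_0^\infty\frac{\sin(\xi y)}{\sinh(\pi\xi/\omega)}\,d\xi.
\]
Also,
\[
\E[\sin(\omega G_u)\sin(\xi G_u)]=\tfrac12\big\{e^{-(\omega-\xi)^2/2}-e^{-(\omega+\xi)^2/2}\big\}.
\]
This is nonnegative for $\xi\ge0$ and at least $0.3$ on $[\omega-1,\omega]$. Therefore
\[
\ip{s}{\expit(\omega G_u)}\ge\frac{e^{-\pi/4}}2\cdot\frac{0.3}{\omega\sinh\pi}\ge\frac1{200\,\omega}\eqqcolon2\delta.
\]

Use the first map of Lemma \ref{lem:embed} with $Z$ uniform and $g_*(z)=z/2$. Then $v=1/4$, and $q_0=2+\beta z/2$ has the required form. For $b\in[0,\omega]$, let $h_b=\expit\{\theta_0(b)+bG_u\}$, where the continuous function $\theta_0(b)$ is defined by $\E[h_b]=1/2+\beta\delta/24$. At $b=0$ we have $\ip{s}{h_b}=0$. At $b=\omega$, the difference $h_b-\expit(\omega G_u)$ has constant sign, so its $L_1$ norm is $\delta/24$ and $\ip{s}{h_b}\ge\delta$. By continuity, some $h_b$ satisfies \eqref{eq:two}.

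Under the alternative the law is thus in $\sP_d$, with $\psi_0=1/2+\beta\delta/24$. The proof of Lemma \ref{lem:hint} applies without change, because $|h_b-\E h_b|\le1$. If the accuracy is smaller than $\delta/24$, which is a universal multiple of $k^{-1/2}$, the test in the proof of Theorem \ref{thm:main} outputs $1$ with probability at least $0.9$. Under the null it does so with probability $1/2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sq}]
Let $G\sim N(0,1)$. The $2k$ functions $y^j$ and $y^j\tanh y$, for $0\le j<k$, are linearly independent because $\tanh$ is not rational. So the vectors of their inner products with functions $\sigma:\mathbb R\to[-1,1]$ fill a neighborhood of zero. By Lyapunov's convexity theorem, the same vectors are attained by functions with values in $\{-1,1\}$. Hence there are $\delta\in(0,1)$ and such a function $\sigma$, depending only on $k$, for which both $\sigma(G)$ and $\xi(G)=\sigma(G)\tanh G-\delta$ are orthogonal to all polynomials in $G$ of degree less than $k$.

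Below, $\sigma$, $\xi$ and $b=\tanh$ are evaluated at $\theta^\top X$. Let $U$ and $Z$ be fair signs, independent of each other and of $X$. Let $\E[W\mid U,X]=U/2$, and let $Y^{(0)}$ be an independent fair coin. With the two blocks independent given $(U,X)$ and $Y^{(1)}$ binary, put
\begin{align*}
P(A=1\mid Z,U,X)&=\frac12+\frac{\sigma U}6\Big(Z-\frac\beta2\Big),\\
P(Y^{(1)}=1\mid W,U,X)&=\frac12+\frac{\beta\delta}{48}+\frac{Ub}{8+4UW}.
\end{align*}
Then $\E[A(2+\beta Z)\mid U,X]=1$ and $\E[Y^{(1)}\mid U,X]=1/2+\beta\delta/48+Ub/8$. So \eqref{eq:bridge} holds with the stated bridge functions, and $\psi_0=1/2+\beta\delta/48$. Set $\varepsilon_k=\delta/50$.

Summing over $U$, and writing $\lambda=w(z-\beta/2)/6$, we find
\begin{align*}
P(W=w,Z=z,A=a\mid X)&=\tfrac18\{1+(2a-1)\lambda\sigma\},\\
\E[(Y-\tfrac12)\,1\{W=w,Z=z,A=1\}\mid X]&=\frac{\delta z}{192}+\frac{\beta\delta\lambda}{384}\,\sigma+\frac{z-\beta/2}{192}\,\xi.
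\end{align*}
By the first line, $-\T$ acts at each $x$, in the orthonormal bases $(1,w)$ and $(1,z)$, as
\[
\begin{pmatrix}1/2&-\beta\sigma/24\\0&\sigma/12\end{pmatrix},\qquad\text{whose inverse is}\qquad\begin{pmatrix}2&\beta\\0&12\sigma\end{pmatrix}.
\]
Hence $\|\T^{-1}\|\le13$.

The two lines determine the observed law, and their terms without $\sigma$ or $\xi$ do not depend on $(\theta,\beta)$. The mean of a query $\ell$ is therefore
\[
a(\ell)+\E[\ell_1(X)\sigma(\theta^\top X)]+\E[\ell_2(X)\xi(\theta^\top X)],
\]
where $a(\ell)$ is free of $(\theta,\beta)$, and $\ell_1,\ell_2$ are free of $\theta$ and bounded by a universal constant.

Let $\theta$ and $\theta'$ be independent and uniform on the sphere, and write $\xi_\theta=\xi(\theta^\top X)$. The Hermite expansion of $\xi$ starts at degree $k$ or higher, so $|\ip{\xi_\theta}{\xi_{\theta'}}|\le\|\xi\|_2^2|\theta^\top\theta'|^k$. Also $\E(\theta^\top\theta')^{2k}\le(2k/d)^k$. Bounding the operator norm of $\E_\theta[\xi_\theta\otimes\xi_\theta]$ by its Hilbert--Schmidt norm gives
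\[
\E_\theta\ip{\ell_2}{\xi_\theta}^2\le\|\ell_2\|_2^2\big\{\E\ip{\xi_\theta}{\xi_{\theta'}}^2\big\}^{1/2}\le C(2k/d)^{k/2}.
\]
The same bound holds for $\sigma$.

Run the algorithm with the answers $a(\ell)$, and draw $(\theta,\beta)$ uniformly. Its queries and output are independent of $(\theta,\beta)$, so it errs by more than $\varepsilon_k$ with probability at least $1/2$. By Markov's inequality, all answers are within $\tau$ of the true means except with probability $CM\tau^{-2}(2k/d)^{k/2}$. Accuracy $\varepsilon_k$ forces this quantity to be at least $0.4$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:closed}(i)]
Replacing $\varepsilon$ by $\varepsilon/3$ multiplies $D$ by at most three, so it suffices to attain accuracy $3\varepsilon$. If $\kappa\ge1/\varepsilon$, put $k=\lceil1/\varepsilon\rceil$ and $m=1$. Otherwise put $k=\lceil\kappa\rceil$ and $m=\lceil\log_2\{1+1/(\kappa\varepsilon)\}\rceil$. In both cases $K=km=O(D)$.

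With $C_{2k+1}$ the Chebyshev polynomial, define $p$ by
\[
y\,p(y^2)=(-1)^kC_{2k+1}(y)/(2k+1).
\]
Then $p(0)=1$, and for $1/\kappa\le y\le1$,
\[
y\,|p(y^2)|^m\le\frac1{2k+1}\Big(\frac\kappa{2k+1}\Big)^{m-1}\le\varepsilon.
\]
Write $1-p(y)^m=\sum_{j=1}^Ka_jy^j$. The absolute values of the coefficients of $C_{2k+1}$ sum to at most $(1+\sqrt2)^{2k+1}$, so $\Lambda=\sum_j|a_j|L^{2j}\le(2L)^{O(D)}$.

Put $\tilde h=\sum_ja_j(\T^*\T)^jh_0$. By closedness, $\T^*\T$ preserves the closed span of $\sH$, and its spectrum there lies in $[\kappa^{-2},1]$. Since $\E[g_3\mid V_h]=-\T^*q_0$,
\[
|\E[\tilde hg_3+g_4]-\psi_0|=|\ip{q_0}{\T p(\T^*\T)^mh_0}|\le\varepsilon.
\]

Regress $-g_2/L$ on $V_q$ to obtain $v_1\in\Q$. Then alternate: regress $g_1v_j/L$ on $V_h$ to obtain $u_j\in\sH$, and regress $g_1u_j/L$ on $V_q$ to obtain $v_{j+1}\in\Q$. By closedness, each regression is correctly specified. Since $\|\T\|\le1$, induction gives $\|u_j-L^{-2j}(\T^*\T)^jh_0\|_2\le2j\tau$.

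The function $\hat h=\sum_ja_jL^{2j}u_j$ is thus bounded by $\Lambda$ and within $2K\Lambda\tau$ of $\tilde h$. Because $D\ge\log(1+1/\varepsilon)$, a large enough $C$ makes this distance at most $\varepsilon$. It also makes the average of $\hat hg_3+g_4$ over $\lceil\tau^{-2}\rceil$ observations fall within $\varepsilon$ of its mean with probability at least $0.9$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:closed}(ii)]
Put $m=\lfloor D/16\rfloor\ge2$, $k=2m$ and $r=1-2/\kappa\in[1/2,1]$. We build a chain of length $k$ whose middle is masked by random signs.

\medskip\noindent\emph{The laws.} Let $V=(X,I,J,G_1,G_2,G_3)$, $V_q=(X,I)$ and $V_h=(X,J)$, with $g_j=G_j$ for $j\le3$ and $g_4=0$. The variable $X$ is uniform on $[0,1)$. Independently of it, $I$ is uniform on $\{1,\dots,k\}$, and $J$ equals $I$ or $I-1$ with equal probabilities, where $0$ is read as $k$.

For a sign $\beta$, let $a_i(x)=b_i(x)=1$ if $i<m$, and $a_i(x)=b_i(x)=\beta$ if $i>m+1$. The functions $a_m,b_m,a_{m+1},b_{m+1}$ are constant on each of $N$ equal intervals, and their $4N$ values are drawn once, as independent fair signs. Put
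\[
G_1=\gamma_{IJ}\,a_I(X)b_J(X),\qquad G_2=\tfrac12\,1\{I=1\},\qquad G_3=\tfrac12\,1\{J=k\},
\]
where $\gamma_{ii}=-1$, $\gamma_{i,i-1}=r$ for $i\ge2$, and $\gamma_{1k}=0$.

Identify $c\in\mathbb R^k$ with the function $c_Jb_J(X)$ of $V_h$, or with the function $c_Ia_I(X)$ of $V_q$. In these coordinates $(\T c)_i=(rc_{i-1}-c_i)/2$ with $c_0=0$, and $\T^*$ is the transpose. Both are bounded below by $(1-r)/2=1/\kappa$. The vectors $h_0=(r^{j-1})_j$ and $q_0=(\beta r^{k-i})_i$ satisfy $\T h_0=-G_2$ and $\T^*q_0=-G_3$. Hence $\psi_0=\beta r^{k-1}/(2k)$.

Let $y=1/(\kappa\varepsilon)$. Since $k\le D/8$, we have $r^k\ge e^{-4k/\kappa}\ge(1+y)^{-1/2}$. Since $\log(1+y)\le y(1+y)^{-1/2}$, we also have $2k\le(1+y)^{-1/2}/(4\varepsilon)$. Therefore $\beta\psi_0\ge4\varepsilon$.

\medskip\noindent\emph{The classes.} Let $d_j=\min\{j-1,k-j\}$ and $|c|_*=\max_j4^{d_j}|c_j|$. Put
\[
\sH=\{th_0+c:|t|+|c|_*\le1\},\qquad\Q=\{tq_0+c:|t|+|c|_*\le1\}.
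\]
These classes are convex, bounded by one and of dimension $k$. We have $|\T h_0|_*=|\T^*q_0|_*=1/2$, and $\T$ and $\T^*$ increase $|\cdot|_*$ by a factor of at most $5/2$. So Assumption \ref{as:closed} holds for every $L\ge3$.

\medskip\noindent\emph{An uninformative oracle.} Let $P^\circ$ be the law of one observation averaged over the $4N$ signs. Under $P^\circ$, the product $a_Ib_J$ is a fair sign if $I$ or $J$ is in $\{m,m+1\}$. In all other cases with $\gamma_{IJ}\ne0$ it equals one. So $P^\circ$ depends on neither $\beta$ nor $N$.

The \emph{default answer} to a query $\ell$ for $\sH$ is the function that vanishes for $J\in\{m,m+1\}$, and for every other $J=j$ equals $\E^\circ[\ell\mid J=j]$ truncated to $[-4^{-d_j},4^{-d_j}]$. It belongs to $\sH$ and depends on neither $\beta$ nor the signs. The default answer for $\Q$ is defined in the same way. The oracle gives the default answer whenever that is valid, and some valid answer otherwise.

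Fix the numbers of calls and observations, and let $N\to\infty$. With probability tending to one, the sampled values of $X$ lie in distinct intervals. The law of the sample, averaged over the signs, therefore approaches that of a sample from $P^\circ$ in total variation.

Run the algorithm with default answers, and condition on the sample and on its internal randomness. The queries are then fixed, and the signs on the unsampled intervals are still independent and fair. By Chebyshev's inequality, for each query $\ell$ and each $j$,
\begin{equation}
\label{eq:lln}
\E[\ell\mid J=j]=\E^\circ[\ell\mid J=j]+o_p(1),\qquad\E[\ell\,b_m(X)\mid J=m]=o_p(1).
\end{equation}
For the second relation, note that $J=m$ implies $I\in\{m,m+1\}$. The signs then enter $V$ only through $a_Ib_m$, which is independent of $b_m$.

Now suppose that $\E[\ell\mid V_h]=th_0+c\in\sH$. The second relation in \eqref{eq:lln} says that $tr^{m-1}+c_m=o_p(1)$. Since $|c_m|\le4^{1-m}$ and $r\ge1/2$, we obtain $|t|\le2^{1-m}+o_p(1)$. For $J\in\{m,m+1\}$, the default answer is off by at most $|t|+4^{1-m}$. For the other values of $J$, the regression function is constant in $x$, and by \eqref{eq:lln} the default answer is off by at most $|t|+o_p(1)$. Its error is thus at most $2^{2-m}+o_p(1)$, and $2^{2-m}<2^{3-D/16}\le\tau$. The argument for $\Q$ is the same, with $I=m+1$ and $a_{m+1}$ in place of $J=m$ and $b_m$.

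With probability tending to one, all default answers are therefore valid. The laws of the output under $\beta=1$ and $\beta=-1$ then differ by $o(1)$ in total variation, while the two values of $\psi_0$ differ by at least $8\varepsilon$. So the algorithm cannot have accuracy $\varepsilon$.
\end{proof}

\end{document}
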